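# Near-Tight Bounds on the Throughput Loss of Efficient Low Delay Scheduling in Planar Multi-band Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatterjee, Deb, Nagaraj and Srinivasan proposed a low delay scheduler for networks whose nodes carry $K$ frequency-agile radios. Its guarantee covers a constant fraction of the stability region. We ask how much of the region must be lost by any polynomial-time scheduler that keeps the time-averaged backlog polynomial from the first slot on. We assume single-hop traffic, unit rates, disk propagation, and any number of bands whose ranges are within a constant factor of one another.

Unless NP = RP, the optimal worst-case loss in the plane is $K^{-1/2}(\log K)^{-3/8}$, up to a factor $O(\log\log K)$. Under the same assumptions it is $\Theta(K^{-2/3})$ in a strip of bounded width and $\Theta(1/K)$ in a bounded region. The upper bounds are unconditional and come from a centralized algorithm that is polynomial for each fixed $K$. All three beat the $K^{-1/2}$ loss of independent rounding.

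## I. Introduction

A frequency-agile radio can tune to any of many bands, and its range depends on the band. A scheduler must therefore solve a different geometric packing problem on each band. These problems are coupled, because a node can use only $K$ bands at once.

For such networks, the MAXIMAL-GAIN scheduler of [1] is stated to achieve low delay on a fraction $1/\mu$ of the stability region. Under isotropic propagation, $\mu\ge5$ is a constant that does not improve with $K$. The loss is justified in [1] by the impossibility result of Shah, Tse and Tsitsiklis [2]. That result does not apply to disk propagation, where the loss on a single band can be made arbitrarily small [4].

**Goal:** We seek the smallest loss compatible with polynomial computation and polynomial backlog, as a function of $K$.

**Our approach:** The following heuristic explains the planar answer. Suppose that $B$ of a node's $K$ links depend on choices the scheduler cannot coordinate. The node's load then fluctuates by $\sqrt B$, and dropping the excess costs a fraction $\sqrt B/K$.

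Alternatively, a band can follow one packing on one side of a curve and another packing on the other side, losing the links near the curve. If each lost link repairs $J$ units of imbalance, this costs $1/(J\sqrt B)$. The worst case, $B=K/J$, gives loss $1/\sqrt{KJ}$.

For independent noise, the best curves have $J\asymp(\log K)^{3/4}$, as in the work of Leighton and Shor [15]. We show that this gain can be obtained, up to powers of $\log\log K$, in every network of our model and at all nodes at once. We also show that improving on it is NP-hard.

### A. Our Contributions

For unit rates, disk propagation and comparable ranges, we prove the following bounds on the loss.

| Nodes lie in | Lower bound, unless NP = RP | Upper bound |
|---|---|---|
| a bounded region | $\Omega(1/K)$ | $O(1/K)$ |
| a strip (a road) | $\Omega(K^{-2/3})$ | $O(K^{-2/3})$ |
| the plane | $\Omega\big(K^{-1/2}\log^{-3/8}K\big)$ | $O\big(K^{-1/2}\log^{-3/8}K\cdot\log\log K\big)$ |

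1. *A scheduler.* It attains the upper bounds, with a backlog bound independent of the number of bands. It is centralized and does not meet the overhead target of [1].
2. *A lower bound for all efficient schedulers.* It holds even when every node may use every band, all ranges are within 7% of one another, and the arrival rates are known.

## II. Related Work

Max-weight scheduling is throughput optimal [3], and on one geometric band it has an approximation scheme [4]. For heterogeneous channels, Lin and Rasool [5] guarantee a fraction of the region determined by the interference degree. For identical channels, NP-hardness and approximation results appear in [6], [7], including a scheme for a bounded number of channels. Combining shifting [8] with independent rounding [9] gives loss $O(K^{-1/2})$ in our model. We know of no published improvement on that order, and of no published lower bound in terms of $K$.

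Our algorithm rounds by repeated halving, as in [10], and uses the Gram–Schmidt walk [11] for bounded regions and roads. In the plane it grows curves by adding thin triangles at successive scales. That construction comes from the work on independent noise in [15], [16]. What is new is to steer the curves so that they balance an arbitrary locally sparse matrix.

Our reduction multiplies a gap problem by a sign matrix, following Charikar, Newman and Nikolov [12]. It fixes the marginals by permuting colors, as in [13]. Weighing boundary cost against random gain is the argument of Imry and Ma [14].

## III. Preliminaries

### A. Network Model

Nodes are points in the plane, possibly coincident, with $K$ radios each. Band $j\in\{1,\dots,M\}$ has range $R_j$. Traffic is carried by $H$ given node pairs, called *hops*. The *link* $(h,j)$ exists if hop $h$ has length at most $R_j$, and it serves one packet per slot. Every hop has at least one link.

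As in [1], two links on band $j$ *interfere* if an endpoint of one is within $R_j$ of an endpoint of the other. A *layer* is a set of pairwise non-interfering links on one band. A *schedule* consists of one layer per band and uses each node at most $K$ times. The stability region $\Lambda$ is the convex hull of the service vectors of schedules. It is closed downward.

Fix constants $\rho\ge2$ and $w\ge12$, and assume $R_{\max}\le\rho R_{\min}$. We consider three deployments.

- $d=0$: the nodes lie in a square of side $wR_{\min}$.
- $d=1$: the nodes lie in a strip of width $wR_{\min}$.
- $d=2$: the nodes lie anywhere in the plane.

Constants $c,C$ and implied constants depend only on $\rho$ and $w$. Logarithms are natural.

### B. Scheduling Problem

Queues start empty and obey $q_h(t+1)=[q_h(t)+A_h(t)-D_h(t)]^+$. Arrivals are i.i.d. across slots, take values in $\{0,\dots,K\}$, and have mean vector $\lambda$. Let $Q(t)=\sum_hq_h(t)$, and let $n$ be the length of the network's description.

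**Definition 1 (Optimal loss).** Fix $d$ and $K$. A loss $\varepsilon$ is *attainable* if there are a randomized policy and a polynomial $p$ such that, on every network of type $d$, slot $t$ is computed in time $p(n+t)$, and every $\lambda\in(1-\varepsilon)\Lambda$ gives
$$\frac1T\sum_{t<T}\mathbb E\,Q(t)\le p(n)\qquad\text{for all }T\ge1.$$
The infimum of the attainable losses is denoted $\varepsilon_d(K)$.

**Remark 1.** The backlog bound is uniform in time, as in [2]. A bound on the limit alone would let a policy hide an exponential computation in its start-up period.

Our algorithms sample uniform reals and biased coins. As usual, polynomially many random bits approximate these with negligible error.

## IV. The MERGE Scheduler

### A. Intuition and Algorithm Overview

Scale distances so that $R_{\max}=1$. The transmitters of a layer are more than $1/\rho$ apart, so a layer covers $O(1)$ nodes in any unit square.

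The scheduler first enforces the radio constraints only in expectation. It samples several layers per band and merges them in pairs. A sign at each node decides which member of a pair is followed there. The signs should balance the loads while rarely differing between nearby nodes. A parameter $\gamma\le K$ trades off these two aims.

---

**Algorithm 1: MERGE** (one slot; link $(h,j)$ has weight $q_h$)

1. *Relax.* Divide the plane into columns of width 3 and rows of height 3. Discard the links whose transmitter lies in every $K$th column or row, with uniformly random offsets. The remaining links fall into square *cells*. By linear programming, choose a distribution over layers for each cell and band. Maximize the expected weight, subject to each node being covered at most $K$ times in expectation.

2. *Sample.* Let $N$ be the power of two in $[K/\gamma,2K/\gamma)$. Draw $N$ independent layers for each cell and band. Delete all sampled links at nodes covered more than $3KN$ times.

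3. *Merge.* For $k=N/2,N/4,\dots,1$, do the following.
   - Pair the $2k$ layers of each cell and band. For a pair $b=(I_b^+,I_b^-)$, set $A_{vb}=\mathbf 1[I_b^+\text{ covers }v]-\mathbf 1[I_b^-\text{ covers }v]$.
   - Draw signs $s_b(v)$ from Lemma 1 with parameter $k\gamma$. Multiply all of them by one fair random sign.
   - Call a link of $I_b^\pm$ *cut* if $s_b$ is not constant on the endpoints of that link and of the links of $I_b^\mp$ that equal it or interfere with it.
   - Replace the pair by the uncut links of $I_b^+$ with sign $+1$ and the uncut links of $I_b^-$ with sign $-1$.

4. *Trim.* Each node with more than $K$ links keeps $K$ of them, uniformly at random. Activate the links kept at both ends.

---

### B. Choosing the Signs

Define
$$\eta_0(\gamma)=0,\qquad \eta_1(\gamma)=\frac1\gamma,\qquad \eta_2(\gamma)=\frac{(\log\log\gamma)^2}{\sqrt\gamma\,(\log\gamma)^{3/4}}.$$

**Lemma 1.** *Let $A$ be a $\{0,\pm1\}$ matrix whose rows are the nodes of a deployment of type $d$. Suppose each column has $O(1)$ nonzero entries in every unit square, and $\gamma$ exceeds a sufficiently large constant. If $d=2$, suppose also that each row has at most $\gamma\log^4\gamma$ nonzero entries. Then signs $s_b(v)\in\{\pm1\}$ can be drawn in polynomial time so that*

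1. *$\mathbb E\,\big|\sum_bA_{vb}s_b(v)\big|\le C\sqrt\gamma$ for every node $v$;*
2. *$\Pr[s_b(u)\ne s_b(v)]\le C\eta_d(\gamma)$ for every column $b$ and all nodes $u,v$ within distance 1.*

The proof is in Appendix B.

### C. Throughput and Delay Guarantee

Put $e_0=1/K$, $e_1=K^{-2/3}$ and $e_2=K^{-1/2}(\log 2K)^{-3/8}$.

**Theorem 1.** *Let $K$ be sufficiently large. Set $\varepsilon=Ce_d$ for $d\le1$, and $\varepsilon=Ce_2\log\log K$ for $d=2$. In the model of Section III, MERGE with a suitable $\gamma$ runs in time polynomial in $n^{K^2}$ and the bit length of the queues, and has the following guarantees.*

*(i) Its expected weight is at least $1-\varepsilon$ times the maximum weight of a schedule.*

*(ii) If $\lambda+\delta\mathbf 1\in(1-\varepsilon)\Lambda$ with $\delta>0$, then $\frac1T\sum_{t<T}\mathbb E\,Q(t)\le K^2H/(2\delta)$ for all $T$.*

*In particular, $\varepsilon_d(K)\le2\varepsilon$.*

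The proof is in Appendix A.

**Remark 2.** The proof of (i) allows arbitrary nonnegative link weights. It therefore also covers band-dependent rates and prohibited bands.

## V. Limits of Efficient Scheduling

### A. Intuition

We give each of many bands two full packings, which encode a Boolean variable. Radio constraints test sums of these variables through a sign matrix $G$. A scheduler may cheat by changing a band's value from place to place, so $G$ must withstand such changes.

For $d\in\{1,2\}$, let $\Gamma=\{0,\dots,L-1\}^d$ be a grid of $S=L^d$ *sites*, where $256$ divides $S$. Set $B=S/256$. Put $J=\sqrt S$ if $d=1$, and $J=(\log S)^{3/4}$ if $d=2$. For $d=0$, take a single site and $S=B=J=1$. Write $\mathrm{TV}(f)$ for the sum of $|f(x)-f(x')|$ over the edges of $\Gamma$.

**Lemma 2.** *For each $\theta>0$ there is a constant $C_\theta$ with the following property. For every such $\Gamma$, some $G\in\{\pm1\}^{\Gamma\times B}$ satisfies*
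$$\frac1{\sqrt S}\sum_{b,x}|f_b(x)|\le\sum_x\Big|\sum_bG_{xb}f_b(x)\Big|+C_\theta J\sum_b\mathrm{TV}(f_b)+\theta S^{3/2}\tag{1}$$
*for all $f_1,\dots,f_B:\Gamma\to\{-1,0,1,2\}$.*

### B. Unavoidable Throughput Loss

**Theorem 2.** *Unless NP = RP, in the model of Section III we have $\varepsilon_d(K)\ge c\,e_d$ for every $K\ge1$ and $d\in\{0,1,2\}$. This holds even for Bernoulli arrivals with known rates and $R_{\max}<1.07R_{\min}$.*

Lemma 2 and Theorem 2 are proved in Appendices C and D.

**Remark 3.** Theorem 2 covers any distributed protocol that can be simulated in polynomial time, whatever its message overhead. Thus some loss is necessary under isotropic propagation, although it vanishes as $K$ grows.

## VI. Conclusion

For comparable ranges and assuming NP ≠ RP, we have found the optimal loss within a constant factor for bounded regions and roads, and within $O(\log\log K)$ for the plane. The constants are far from practical. We leave open the remaining planar factor, the case of unbounded range ratios, and a distributed implementation.

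## References

[1] A. Chatterjee, S. Deb, K. Nagaraj, V. Srinivasan, "Low delay MAC scheduling for frequency-agile multi-radio wireless networks," arXiv:1302.4128.

[2] D. Shah, D. Tse, J. Tsitsiklis, "Hardness of low delay network scheduling," *IEEE Trans. Inf. Theory*, 2011.

[3] L. Tassiulas, A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Autom. Control*, 1992.

[4] G. Sharma, R. Mazumdar, N. Shroff, "On the complexity of scheduling in wireless networks," *MobiCom*, 2006.

[5] X. Lin, S. Rasool, "Distributed and provably efficient algorithms for joint channel-assignment, scheduling and routing in multi-channel ad hoc wireless networks," *IEEE/ACM Trans. Netw.*, 2009.

[6] W. Cheng, X. Cheng, T. Znati, X. Lu, Z. Lu, "The complexity of channel scheduling in multi-radio multi-channel wireless networks," *INFOCOM*, 2009.

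[7] P.-J. Wan, Y. Cheng, Z. Wang, F. Yao, "Multiflows in multi-channel multi-radio multihop wireless networks," *INFOCOM*, 2011.

[8] D. Hochbaum, W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," *J. ACM*, 1985.

[9] P. Raghavan, C. Thompson, "Randomized rounding," *Combinatorica*, 1987.

[10] L. Lovász, J. Spencer, K. Vesztergombi, "Discrepancy of set-systems and matrices," *European J. Combin.*, 1986.

[11] N. Bansal, D. Dadush, S. Garg, S. Lovett, "The Gram–Schmidt walk: a cure for the Banaszczyk blues," arXiv:1708.01079.

[12] M. Charikar, A. Newman, A. Nikolov, "Tight hardness results for minimizing discrepancy," *SODA*, 2011.

[13] U. Feige, M. Halldórsson, G. Kortsarz, A. Srinivasan, "Approximating the domatic number," *SIAM J. Comput.*, 2002.

[14] Y. Imry, S.-K. Ma, "Random-field instability of the ordered state of continuous symmetry," *Phys. Rev. Lett.*, 1975.

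[15] T. Leighton, P. Shor, "Tight bounds for minimax grid matching with applications to the average case analysis of algorithms," *Combinatorica*, 1989.

[16] J. Ding, M. Wirth, "Correlation length of the two-dimensional random field Ising model via greedy lattice animal," *Duke Math. J.*, 2023.

[17] M. Talagrand, "A new look at independence," *Ann. Probab.*, 1996.

[18] N. Privault, "Stochastic analysis of Bernoulli processes," *Probab. Surveys*, 2008.

## Appendix A: Proof of Theorem 1

**Feasibility and time.** Transmitters in different cells are more than 3 apart, so different cells do not interfere. If two links from opposite members of a pair interfere, they cannot both be retained. Hence merging produces layers, and Step 4 produces a schedule. A layer in one cell has $O(K^2)$ links, so the linear program has $n^{O(K^2)}$ variables.

**Proof of (i).** Step 1 discards each link with probability at most $2/K$. The expected value of the linear program is therefore at least $1-2/K$ times the maximum weight.

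Let $Z(v)$ be the number of current layers covering $v$, divided by the current number of layers per cell and band. After merging, pair $b$ covers $v$ at most
$$\tfrac12\big(\mathbf 1[I_b^+\text{ covers }v]+\mathbf 1[I_b^-\text{ covers }v]+A_{vb}s_b(v)\big)$$
times. So round $k$ increases $Z(v)$ by at most $|\sum_bA_{vb}s_b(v)|/(2k)$.

Condition on the content of one sample, and fix a link $l$ in it. The other samples contribute mean at most $K$ and variance at most $K/N\le\gamma$ to the initial $Z(v)$. Thus initially $\mathbb E(Z(v)-K)^+\le1+\sqrt\gamma$. By Chebyshev's inequality, Step 2 deletes $l$ with probability $O(1/K)$.

Let $\mathcal W$ be the event that, in every round, the sign at the transmitter of $l$ favors the layer descended from our sample. Given the past, each round is favorable with probability $1/2$, because of the global sign. Moreover, that outcome is independent of the round's cut links and absolute row sums, which the global sign does not change.

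Hence $\Pr[\mathcal W]=1/N$, the event $\mathcal W$ is independent of Step 2, and both bounds of Lemma 1 remain valid conditional on $\mathcal W$.

The link $l$ interferes with $O(1)$ links of any layer. Their endpoints are joined to its transmitter by at most three node-to-node steps of length at most 1. So, given $\mathcal W$, it is cut with probability
$$O\Big(\sum_k\eta_d(k\gamma)\Big)=O(\eta_d(\gamma)),$$
where $k$ runs over powers of two. Also given $\mathcal W$, the final loads satisfy
$$\mathbb E(Z(v)-K)^+\le1+\sqrt\gamma+C\sum_k\sqrt{\gamma/k}=O(\sqrt\gamma).$$
Step 4 drops $l$ at an endpoint $v$ with probability at most $(Z(v)-K)^+/K$. Therefore this copy of $l$ is activated with probability at least
$$\frac1N\Big(1-O\big(\eta_d(\gamma)+\sqrt\gamma/K\big)\Big).$$

Sum over all samples and their links. Choose $\gamma$ to be a large constant for $d=0$, $\gamma=K^{2/3}$ for $d=1$, and $\gamma=K(\log K)^{-3/4}(\log\log K)^2$ for $d=2$. In the last case, Step 2 leaves at most $3KN\le6K^2/\gamma\le\gamma\log^4\gamma$ nonzero entries per row, as Lemma 1 requires. This proves (i).

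**Proof of (ii).** By (i), $\mathbb E[q\cdot D\mid q]\ge q\cdot(\lambda+\delta\mathbf 1)$. Since $|A_h-D_h|\le K$, the expected one-slot change of $\sum_hq_h^2$ is at most $K^2H-2\delta\,\mathbb E Q(t)$. Summing over $t<T$ proves (ii).

Finally, $\mathbf 1/H\in\Lambda$. So (ii) applies to every $\lambda\in(1-2\varepsilon)\Lambda$ with $\delta=\varepsilon/H$. ∎

## Appendix B: Proof of Lemma 1

**The cases $d\le1$.** We use [11, Theorem 1.3]: given vectors of Euclidean norm at most 1, one can draw signs in polynomial time so that their signed sum is $\sqrt{40}$-subgaussian.

For $d=0$, the columns have norm $O(1)$. Apply the theorem and let $s_b$ be constant. For $d=1$, cut the strip into segments of length $\gamma$ at a uniformly random offset, and split every column accordingly. The pieces have norm $O(\sqrt\gamma)$, and we apply the theorem to them. Two nodes within distance 1 are separated with probability at most $1/\gamma$.

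The rest of this appendix treats $d=2$. All inequalities assume that $\gamma$ is large.

**Parameters.** Set
$$D=2\lceil\log^2\gamma\rceil,\qquad m=\Big\lfloor\frac{\log\gamma}{20\log D}\Big\rfloor,\qquad \ell_k=D^{m+1-k}\quad(1\le k\le m),$$
$$\beta=m^{-1/2},\qquad\alpha=\frac1{\log\log\gamma},\qquad L=c\,\alpha\, m^{3/4}\sqrt\gamma,$$
$$\delta=\frac{2\ell_1}L,\qquad\mu_k=\frac{2(1-\delta)L}{m\beta\ell_k},\qquad r=\gamma\log^4\gamma,$$
where $c$ is a small constant. Then $\ell_1\le\gamma^{0.05}$, $\delta\le\gamma^{-0.4}$, $\mu_1\ge\gamma^{0.45}$ and $\mu_{k+1}=D\mu_k$. Also $\sqrt r\le D\sqrt\gamma$, $3^m=\gamma^{o(1)}$ and $1/L=O(\eta_2(\gamma))$.

**Walls.** Draw independent fair signs $\sigma_b$. Each column $b$ independently picks a uniform origin in $[0,\ell_1)\times[0,L)$. Relative to this origin, its *corridors* are the horizontal strips $|x_2-iL|\le\ell_1$, for $i\in\mathbb Z$.

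In each corridor the column builds a *wall*, starting from the center line. At level $k=1,\dots,m$, divide the horizontal axis into intervals of length $\ell_k$. The current wall is linear over each interval, since $D$ is even. Add to it $\xi$ times the tent function with slopes $\pm\beta$ that vanishes at the ends of the interval. The choice of $\xi\in\{\pm1\}$ is described below. The wall never leaves its corridor.

Set $s_b(v)=\sigma_b$ outside the corridors. Inside a corridor, set $s_b(v)=+1$ above the wall and $s_b(v)=-1$ below it.

The *zone* of a level-$k$ interval is the set of points over it within vertical distance $\beta\ell_k$ of the wall before level $k$. The final wall over the interval lies in the zone, whatever choices follow. Slopes are at most $\beta m\le\beta\ell_k$, so a zone meets $O(\beta\ell_k^2)$ unit grid squares.

**Local corrections.** For a level-$k$ zone $T$, let $A_T$ consist of the rows of the nodes in $T$. Put
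$$X=A_T^{\mathsf T}A_T,\qquad P_T=X(X+\gamma I)^{-1}.$$
Then $\|P_T\|\le1$, $0\preceq P_T\preceq X/\gamma$ and $P_T^2\preceq X/(4\gamma)$. The diagonal of $X$ is $O(\beta\ell_k^2)$. Hence, for small $c$, every row of $\mu_kP_T$ has norm at most $\alpha$ and entries of magnitude at most $\gamma^{-0.45}$. If $a$ is the row of a node in $T$, then
$$\|a(I-P_T)\|\le\|A_T(I-P_T)\|\le\max_{t\ge0}\frac{\gamma\sqrt t}{t+\gamma}=\frac{\sqrt\gamma}2.\tag{2}$$

**Steering.** Extend $\sigma$ by a block of $\lceil\gamma\rceil$ new independent fair signs for each column $b$ and level $k$. Let $e_{b,k}$ be the unit vector that is constant on this block and zero elsewhere. Pad the rows of $A$ and $P_T$ with zeros.

Consider nested intervals of levels $1,2,\dots$, with zones $T_1,T_2,\dots$. Define
$$w_{b,k}=\mu_k\,(\text{row }b\text{ of }P_{T_k})+\alpha e_{b,k}.$$
Orthogonalize $w_{b,1},w_{b,2},\dots$ in this order, without normalizing, to obtain $u_{b,1},u_{b,2},\dots$. The vector $e_{b,k}$ is orthogonal to all earlier vectors, so $\alpha\le\|u_{b,k}\|\le2\alpha$. All Gram–Schmidt coefficients therefore have magnitude at most 2.

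For this sequence of zones, let $U_k$ be the matrix with rows $u_{b,k}$. Then
$$\|U_k-\mu_kP_{T_k}\|\le1+2\sum_{i<k}\|U_i\|.$$
Induction on $k$ gives
$$\|U_k\|\le2\mu_k,\qquad\|U_k-\mu_kP_{T_k}\|\le\frac{9\mu_k}D,\qquad\|u_{b,k}\|_\infty\le3^m\gamma^{-0.45}\le\gamma^{-0.4}.\tag{3}$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-\frac14,\frac14]$ and vanishes outside $[-\frac12,\frac12]$. Put
$$g_{b,k}=\langle u_{b,k},\sigma\rangle,\qquad\varphi_{b,k}=g_{b,k}\,\chi(g_{b,k})-\|u_{b,k}\|^2\chi'(g_{b,k}).$$
Then $|\varphi_{b,k}|\le1$. On the level-$k$ interval, column $b$ chooses $\xi=+1$ with probability $(1+\varphi_{b,k})/2$, using a fresh coin. Only intervals above or below nodes need to be processed, so the time is polynomial.

**An estimate on the cube.** Fix any sequence of zones as above, not depending on $\sigma$. For a smooth $\Phi_b:\mathbb R^m\to\mathbb R$, evaluated at $(g_{b,1},\dots,g_{b,m})$, write
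$$\Delta_i\Phi_b=g_{b,i}\Phi_b-\|u_{b,i}\|^2\partial_i\Phi_b.$$

**Lemma 3.** *Suppose the second partial derivatives of each $\Phi_b$ are $O(2^m)$ everywhere, and $\|\Phi_b\|_{L^2}+\sum_j\|\partial_j\Phi_b\|_{L^2}\le\Theta$. Then $|\mathbb E\,\Delta_i\Phi_b|\le\gamma^{-1/3}$, and every row $a$ of $A$ satisfies*
$$\Big\|\sum_ba_b\Delta_i\Phi_b\Big\|_{L^2}\le2\mu_i\sqrt r\,(\Theta+\gamma^{-1/3})+r\gamma^{-1/3}.$$

*Proof.* For a coordinate $t$, write any function of $\sigma$ as $F=F^{(t)}+\sigma_t\nabla_tF$, where neither $F^{(t)}$ nor $\nabla_tF$ depends on $\sigma_t$. Taylor's theorem gives
$$\nabla\Phi_b=\sum_j(\partial_j\Phi_b)\,u_{b,j}+z_b,\qquad|z_b(t)|\le C2^m\Big(\sum_j|u_{b,j}(t)|\Big)^2.$$
By (3), $\|z_b\|\le C2^mm^2\gamma^{-0.4}\le\gamma^{-1/3}$. Next,
$$g_{b,i}\Phi_b=\sum_tu_{b,i}(t)\,\sigma_t\Phi_b^{(t)}+\langle u_{b,i},\nabla\Phi_b\rangle.$$
The vectors $u_{b,j}$ are orthogonal. So $\Delta_i\Phi_b$ differs from the first sum on the right by at most $\gamma^{-1/3}$. That sum has mean zero, which proves the first claim.

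Let $V=U_i^{\mathsf T}(a_b\Phi_b)_b$. Up to an error of $r\gamma^{-1/3}$, the quantity in the second claim is $\sum_t\sigma_tV_t^{(t)}$. For $t\ne t'$,
$$\mathbb E\big[\sigma_t\sigma_{t'}V_t^{(t)}V_{t'}^{(t')}\big]=\mathbb E\big[\nabla_{t'}V_t^{(t)}\;\nabla_tV_{t'}^{(t')}\big].$$
This is the computation behind the discrete Skorokhod isometry [18]. By the Cauchy–Schwarz and Jensen inequalities,
$$\mathbb E\Big(\sum_t\sigma_tV_t^{(t)}\Big)^2\le\mathbb E\|V\|^2+\sum_t\mathbb E\|\nabla_tV\|^2\le\|U_i\|^2\sum_ba_b^2\,\mathbb E\big[\Phi_b^2+\|\nabla\Phi_b\|^2\big].$$
The right side is at most $4\mu_i^2r(\Theta+\gamma^{-1/3})^2$. ∎

**Proof of property 1.** Fix a node $v$ with row $a$. A *path* consists of an origin and the choices $\xi_1,\dots,\xi_m$ on the intervals containing the horizontal coordinate of $v$, in the nearest corridor. A path determines the zones $T_1,\dots,T_m$.

Let $\mathbb E_0$ refer to the *reference law*, in which the origin is uniform and the choices are independent fair signs. Given $\sigma$, the path of column $b$ has density $\Pi_{b,m}$ with respect to this law, where
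$$\Pi_{b,k}=\prod_{j\le k}(1+\xi_j\varphi_{b,j}).$$

Let $\tilde s$ be the sign that a path gives to $v$, with $\tilde s=0$ outside the corridor. By symmetry, $\mathbb E_0\tilde s=0$. Under the reference law, revealing $\xi_k$ changes the conditional mean of $\tilde s$ by $-\xi_k\kappa_k$. Here $\kappa_k$ is the probability, given the origin and $\xi_1,\dots,\xi_{k-1}$, that $v$ lies between the two final walls obtained from $\xi_k=\pm1$ with the same later choices.

Thus $\kappa_k\ge0$, and $\kappa_k=0$ unless $v\in T_k$. The two walls are $\beta\ell_k/2$ apart on average, and the vertical offset is uniform. Hence
$$\mathbb E_0\kappa_k=\frac{\beta\ell_k}{2L},\qquad\sum_k\mu_k\mathbb E_0\kappa_k=1-\delta.$$

Since $\Pi_{b,k}$ is a martingale under the reference law,
$$\mathbb E[s_b(v)\mid\sigma]=(1-\delta)\sigma_b-\sum_k\mathbb E_0\big[\kappa_k\Pi_{b,k-1}\varphi_{b,k}\big].$$
The reference law is the same for all columns. Summing over $b$ gives
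$$\sum_ba_b\mathbb E[s_b(v)\mid\sigma]=\sum_k\mathbb E_0[\mu_k\kappa_k\mathcal R_k],\qquad\mathcal R_k=a\sigma-\frac1{\mu_k}\sum_ba_b\Pi_{b,k-1}\varphi_{b,k}.\tag{4}$$

We claim that $\|\mathcal R_k\|_{L^2(\sigma)}=O(\sqrt\gamma)$ for every fixed path with $v\in T_k$. Expand
$$\Pi_{b,k-1}\varphi_{b,k}=g_{b,k}+(\varphi_{b,k}-g_{b,k})+\sum_{i<k}\xi_i\varphi_{b,i}\,\varphi_{b,k}\prod_{i<j<k}(1+\xi_j\varphi_{b,j}).$$
We bound the three parts in turn.

- By (2) and (3), $a\sigma-\mu_k^{-1}aU_k\sigma$ has $L^2$ norm at most $\sqrt\gamma/2+9\sqrt r/D=O(\sqrt\gamma)$.
- The second part is $\Delta_k\Phi_b$ with $\Phi_b=\chi(g_{b,k})-1$. Hoeffding's inequality gives $\Pr[|g_{b,k}|>\frac14]\le2e^{-1/(128\alpha^2)}\le D^{-2}$. So Lemma 3 applies with $\Theta=O(1/D)$.
- Term $i$ of the third part is $\Delta_i\Phi_b$, where $\Phi_b$ is that term with $\varphi_{b,i}$ replaced by $\chi(g_{b,i})$. Lemma 3 applies with $\Theta=O(3^{k-i})$, and $\mu_i/\mu_k=D^{-(k-i)}$.

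Together, the last two parts contribute at most
$$C\sqrt r\Big(\frac1D+\sum_{i<k}(3/D)^{k-i}\Big)+\frac{mr\gamma^{-1/3}}{\mu_k}=O(\sqrt\gamma).$$
This proves the claim. The weights $\mu_k\kappa_k$ in (4) are nonnegative and have total mass $1-\delta$. By Minkowski's inequality, the left side of (4) has $L^2$ norm $O(\sqrt\gamma)$.

Finally, given $\sigma$, the signs $s_b(v)$ are independent across $b$, and each equals $\sigma_b$ with probability at least $1-\delta$. So $\sum_ba_bs_b(v)$ has conditional variance at most $4\delta r\le\gamma$. Property 1 follows.

**Proof of property 2.** Write
$$\Pi_{b,m}=1+\sum_i\xi_i\varphi_{b,i}\prod_{j>i}(1+\xi_j\varphi_{b,j}).$$
By the first claim of Lemma 3, $\mathbb E_\sigma\Pi_{b,m}\le1+m\gamma^{-1/3}\le2$ for every path. So the unconditional law of the path has density at most 2 with respect to the reference law.

A corridor edge separates $u$ from $v$ with probability at most $2/L$. If a wall separates them, then $v$ is within vertical distance $1+Y$ of the wall, where $Y$ is defined as follows. If $v$ is within horizontal distance 1 of a multiple of $\ell_m/2$, set $Y=\beta m$. Otherwise let $Y$ be the absolute slope of the wall at $v$.

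The variable $Y$ depends only on the horizontal offset and $\xi_1,\dots,\xi_m$. Under the reference law, the slope is a sum of $m$ independent terms $\pm\beta$. Hence
$$\mathbb E_0Y\le\beta\sqrt m+4\beta m/\ell_m\le2.$$
So $v$ is that close to the wall with reference probability at most $6/L$. Altogether, $\Pr[s_b(u)\ne s_b(v)]\le14/L=O(\eta_2(\gamma))$. ∎

## Appendix C: Proof of Lemma 2

The case $d=0$ is trivial, so let $d\in\{1,2\}$. Choose the entries of $G$ as independent fair signs.

**Constant functions.** Fix a nonzero $z\in\{-1,0,1,2\}^B$. By the Paley–Zygmund inequality, each row satisfies $|(Gz)_x|\ge\|z\|_2/2$ with probability at least $3/16$. By Hoeffding's inequality, fewer than $S/8$ rows do so with probability at most $e^{-2B}$. So with probability at least $1-(4/e^2)^B>0.4$, every such $z$ satisfies
$$\|Gz\|_1\ge S\|z\|_2/16\ge\sqrt S\,\|z\|_1.\tag{5}$$

**Gain per unit of boundary.** Let $\psi$ be a field of independent fair signs on $\Gamma$. For $E\subseteq\Gamma$, let $\psi(E)$ be its sum over $E$, and let $\partial E$ be the edge boundary of $E$ in $\mathbb Z^d$. Then $\sqrt{|E|}\le J|\partial E|$, and
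$$\mathbb E\max_{E\ne\emptyset}\frac{|\psi(E)|}{|\partial E|}\le C_0J.\tag{6}$$

To see (6), note that it suffices to consider connected sets, since $\psi(E)$ and $|\partial E|$ are additive over components. For $d=1$ it follows from Doob's maximal inequality.

For $d=2$ we use the lattice form of the Leighton–Shor bound [16]. It states that, for i.i.d. standard Gaussian weights, the maximum of $\psi(E)/|\partial E|$ over connected $E\subseteq[-L,L]^2$ containing the origin has expectation $O(\log^{3/4}L)$. This maximum is a 1-Lipschitz function of the weights. By Gaussian concentration, maximizing also over the $S$ choices of origin and both signs adds $O(\sqrt{\log S})$. Jensen's inequality transfers the bound from Gaussians to their signs.

**A uniform bound.** For a constant $T\ge4C_0$, put
$$Y(\psi)=\max_{E\subseteq\Gamma}\big(|\psi(E)|-TJ|\partial E|\big)\ge0.$$
For $t>0$, the function $Z_t=\max_E|\psi(E)|/(TJ|\partial E|+t)$ is convex in $\psi$. By (6), its median is at most $1/2$. Its squared Lipschitz constant is at most
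$$\max_{E\neq\emptyset}\frac{|E|}{4TJ|\partial E|\,t}\le\frac{\sqrt S}{4Tt}.$$

Talagrand's inequality [17] states that a convex $a$-Lipschitz function of independent signs deviates from its median by $x$ or more with probability at most $4e^{-x^2/(16a^2)}$. Therefore
$$\Pr[Y>t]\le\Pr[Z_t>1]\le4e^{-Tt/(16\sqrt S)},\qquad\text{so}\qquad\mathbb E\,e^{TY/(32\sqrt S)}\le5.$$

For fixed $\omega\in\{\pm1\}^\Gamma$, the fields $\psi_b(x)=\omega_xG_{xb}$ are independent. By Markov's inequality and a union bound,
$$\sum_bY(\psi_b)\le32S^{3/2}/T\qquad\text{for every }\omega,\tag{7}$$
except with probability $2^S5^Be^{-S}<0.1$. Fix a matrix $G$ satisfying (5) and (7).

**General functions.** Join each ordered pair of sites by a horizontal and then a vertical path. Each edge is used at most $LS$ times. Hence some value $z_b$ of $f_b$ satisfies
$$\sum_x|f_b(x)-z_b|\le L\,\mathrm{TV}(f_b).\tag{8}$$

At either end of a grid line, $|f_b-z_b|$ is at most its average on the line plus the variation along the line. So $f_b-z_b$, extended by zero to $\mathbb Z^d$, has total variation at most $7\,\mathrm{TV}(f_b)$. It is a signed sum of the indicators of at most three level sets, whose boundary sizes add up to this total variation. Thus
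$$\Big|\sum_x\psi_b(x)(f_b(x)-z_b)\Big|\le7TJ\,\mathrm{TV}(f_b)+3Y(\psi_b).$$

Take $\omega_x$ to be the sign of $(Gz)_x$. By (5) and (7),
$$\sqrt S\,\|z\|_1\le\sum_x\Big|\sum_bG_{xb}f_b(x)\Big|+7TJ\sum_b\mathrm{TV}(f_b)+\frac{96S^{3/2}}T.$$
By (8) and $L/\sqrt S\le J$, the left side of (1) is at most $\sqrt S\|z\|_1+J\sum_b\mathrm{TV}(f_b)$. Choosing $T\ge96/\theta$ completes the proof. ∎

## Appendix D: Proof of Theorem 2

**A gap problem.** We use the following result [13]. For some constant $\zeta_0>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs (YES) from 5-regular graphs in which every 3-coloring leaves at least a fraction $\zeta_0$ of the edges monochromatic (NO).

Introduce Boolean variables $(v,k)$ and $(e,k)$ for each vertex $v$, edge $e$ and color $k\in\mathbb Z_3$. Form the triples $\{(v,0),(v,1),(v,2)\}$ and $\{(u,k),(v,k),(uv,k)\}$. A triple is *satisfied* if exactly one of its variables is true. Let $m$ be the number of triples. There are at most $2m$ variables.

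- In the YES case, the cyclic shifts of a proper coloring give three assignments satisfying all triples. Each variable is true in exactly one of them.
- In the NO case, every assignment violates at least $\zeta m$ triples, for a constant $\zeta>0$. Indeed, an assignment with $k$ violations yields a coloring with at most $5k$ monochromatic edges.

By Vizing's theorem, we can properly color the edges with six colors in polynomial time. This gives the triples *types* $\tau\in\{0,\dots,6\}$ such that triples of the same type are disjoint.

For $d=1$, take the least admissible $S\ge K^{2/3}$. For $d=2$, take the least admissible $S\ge K(\log2K)^{-3/4}$. In all cases $B\le K$. Take $G$ from Lemma 2 with $\theta=\zeta/512$. It depends only on $d$ and $K$.

**Bands.** Each triple owns $2K-B$ *fixed* bands. Each variable $i$ owns $B$ *variable* bands $(i,b)$. There are $M_1\le2Bm$ variable bands and $M\le4Km$ bands in all. Number the fixed bands first, and set
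$$y_j=3+\frac j{2M},\qquad R_j=\sqrt{16+y_j^2}\in(5,5.32),\qquad\nu=\frac1{4M}.$$

**Hops.** View each site as $x=(x_1,x_2)$, with unused coordinates equal to zero. It has eight *positions* $p(x,\tau)=(8x_1+\tau,x_2)$, for $0\le\tau\le7$. All the positions together form a rectangular grid.

For each band $j$ and position $p$, create an *on-hop of class $j$* from an *anchor* at $8p$ to a *client* at $8p+(4-\nu,y_j)$. If $j$ is a variable band, create also an *off-hop*, which is the same segment translated by $(0,4)$.

Define the rate vector $\lambda$ as follows. On-hops of class $j$ have rate $\pi_j$, where $\pi_j=1$ for fixed bands and $\pi_j=1/3$ for variable bands. Off-hops have rate $2/3$.

All endpoints are distinct nodes, with one exception. For each triple $\mathcal C$ of type $\tau$ and each site $x$, place two *hubs* $v^+,v^-$ at $8p(x,\tau)$. At this position, $v^\pm$ is the anchor for the classes $(i,b)$ with $i\in\mathcal C$ and $G_{xb}=\pm1$. If there are $n^\pm$ such indices $b$, then $v^\pm$ is also the anchor for $K-n^\pm$ of the fixed classes of $\mathcal C$. These two sets of fixed classes are disjoint. The rates at each hub sum to $K$.

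The network has deployment type $d$. It has the following properties, where $\mathbf e_1,\mathbf e_2$ are the unit vectors.

- **(a)** A hop of class $k$ can use band $j$ exactly when $k\le j$.
- **(b)** On band $j$, an on-hop of class $k<j$ at $p$ interferes with every on-hop at $p+\mathbf e_1$.
- **(c)** The on-hops of class $j$ form a layer on band $j$. So do its off-hops.
- **(d)** On any band, hops at the same position interfere. Off-hops at $p$ also interfere with on-hops at $p-\mathbf e_1$ and at $p+\mathbf e_2$.

For (a) and (b), note that $|y_j^2-y_k^2|>12\nu$ when $j\ne k$, while $|(4\pm\nu)^2-16|\le9\nu$.

For (c), distinct anchors are at least 8 apart, and so are distinct clients. The squared distance from a client to another hop's anchor is at least $(4+\nu)^2+y_j^2$ within a row, and at least $3.75^2+4.5^2$ between rows. Both exceed $R_j^2$.

In (d), some pair of endpoints is always less than 5 apart.

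**The YES case.** Choose one of the three assignments uniformly. On band $(i,b)$, activate that class's on-hops if $i$ is true, and its off-hops otherwise. On each fixed band, activate that class's on-hops. Every hub has exactly $K$ active links. By (c) this is a schedule, so $\lambda\in\Lambda$.

**The NO case.** Suppose a random schedule has mean service $(1-\varepsilon)\lambda$ with $\varepsilon\ge0$. We show that $\varepsilon\ge c\,e_d$. Let $X_j(p)$ indicate that the on-hop of class $j$ at $p$ is active on band $j$ itself.

**Lemma 4.** *For adjacent positions $p,p'$ outside the last column,*
$$\sum_{j\text{ variable}}\mathbb E|X_j(p)-X_j(p')|\le6\varepsilon M_1,\qquad\sum_j\big(\pi_j-\mathbb EX_j(p)\big)\le5\varepsilon M.$$
*Every term of the second sum is nonnegative.*

*Proof.* The last statement holds because $\mathbb EX_j(p)\le(1-\varepsilon)\pi_j$.

For a variable band $j$, let $a_j(p)$ indicate that some on-hop of a variable class at $p$ is active on $j$. Define $o_j(p)$ likewise for off-hops. By (a), variable classes use only variable bands.

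By (d), if $p'\in\{p,\,p-\mathbf e_1,\,p+\mathbf e_2\}$, then $1-o_j(p)-a_j(p')\ge0$. The expected sum of this quantity over the variable bands is $\varepsilon M_1$. Hence $\sum_j\mathbb E|a_j(p)-a_j(p')|\le2\varepsilon M_1$ for all adjacent positions. By (b),
$$0\le a_j(p)-X_j(p)\le|a_j(p)-a_j(p+\mathbf e_1)|.$$
This gives the first bound. It also shows that the variable bands contribute at most $3\varepsilon M_1$ to the second.

For a fixed band $j$, let $a_j(p)$ indicate that some on-hop at $p$ is active on $j$. A hop of a fixed class at $p$ can use a variable band $k$ only if $a_k(p)=o_k(p)=0$. So these hops receive expected service at most $\varepsilon M_1$ from variable bands. It follows that $\sum_{j\text{ fixed}}\mathbb E(1-a_j(p))\le\varepsilon M$ at every position. By (b),
$$1-X_j(p)\le(1-a_j(p))+(1-a_j(p+\mathbf e_1)).$$
So the fixed bands contribute at most $2\varepsilon M$. ∎

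For a triple $\mathcal C$ of type $\tau$, define
$$f_{\mathcal C,b}(x)=\sum_{i\in\mathcal C}X_{(i,b)}(p(x,\tau))-1\in\{-1,0,1,2\}.$$
We estimate the three sums in (1).

First, for each $b$ and $x$, the assignment $i\mapsto X_{(i,b)}(p(x,0))$ violates at least $\zeta m$ triples. Moving from $p(x,0)$ to $p(x,\tau)$ takes at most six steps. Lemma 4 therefore gives
$$\mathbb E\sum_{\mathcal C,b,x}|f_{\mathcal C,b}(x)|\ge\zeta mBS-O(\varepsilon mBS).$$

Second, positions of the same type at adjacent sites are at most eight steps apart. Hence
$$\mathbb E\sum_{\mathcal C,b}\mathrm{TV}(f_{\mathcal C,b})=O(\varepsilon mBS).$$

Third, consider the hub $v^\pm$ of $(\mathcal C,x)$, and let $j$ range over the classes anchored there. At its position,
$$\sum_{b:\,G_{xb}=\pm1}f_{\mathcal C,b}(x)=\Big(\sum_jX_j-K\Big)+\sum_{j\text{ fixed}}(1-X_j).$$
The first term is nonpositive by the radio constraint, and the second is nonnegative. So each has expected magnitude at most $\sum_j(\pi_j-\mathbb EX_j)$. Hubs at one position have disjoint sets of classes. By Lemma 4,
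$$\mathbb E\sum_{\mathcal C,x}\Big|\sum_bG_{xb}f_{\mathcal C,b}(x)\Big|=O(\varepsilon mKS).$$

Now sum (1) over all triples, take expectations, and divide by $mS^{3/2}$. Since $S/256\le B\le S$, we obtain
$$\frac\zeta{512}\le C\varepsilon\Big(\frac K{\sqrt S}+J\sqrt S\Big).$$
For our choices of $S$, the bracket is $O(1/e_d)$. Hence there is a rational $\varepsilon^*\in[c\,e_d,\tfrac14]$ such that $(1-2\varepsilon^*)\lambda\notin\Lambda$ in the NO case.

**From a scheduler to a decision procedure.** Suppose a policy attains loss $\varepsilon^*$. Simulate it with Bernoulli arrivals of rates $(1-\varepsilon^*)\lambda$, which it may be told. Accept if, at some time $t\in[T_0,2T_0)$, every hop $h$ has been offered at least $(1-2\varepsilon^*)\lambda_ht$ units of service.

In the NO case we never accept. The average offered service always lies in $\Lambda$, and $\Lambda$ is closed downward.

In the YES case, some $t$ in this range has $\mathbb EQ(t)\le2p(n)$. Take $T_0$ to be a sufficiently large polynomial in $n$. By the Markov and Hoeffding inequalities, with probability at least $2/3$ we have $Q(t)\le\varepsilon^*t/6$, and every hop has received at least $(1-\varepsilon^*)\lambda_ht-\varepsilon^*t/6$ packets. Since $\lambda_h\ge1/3$, we then accept.

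For fixed $K$, the whole procedure runs in polynomial time. Hence NP = RP. ∎
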